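\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsthm,mathtools}
\usepackage[margin=1.1in]{geometry}
\usepackage{enumitem,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{rk}[thm]{Remark}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\I}[1]{{\bf 1}_{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\wh}{\widehat}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[The circular law for block-dependent entries]{The circular law for random matrices with uncorrelated block-dependent entries}
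\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60B20}
\keywords{circular law, dependent entries, least singular value, universality}

\begin{document}

\begin{abstract}
Let $X_n$ be an $n\times n$ random matrix with centered, uncorrelated entries of unit variance, which can be grouped into independent blocks of size at most $d_n$. The blocks may have any shape, and no density or anti-concentration assumption is made. We prove that the empirical spectral distribution of $X_n/\sqrt n$ converges in probability to the circular law if the entries are uniformly subexponential and $d_n\le n/(\log n)^{203}$, or if they have bounded moments of some order $k>2$ and $d_n\le n^{1-2/k-\varepsilon}$. The first bound is optimal up to the logarithmic factor: for every $c>0$ the circular law can fail with $d_n\le cn$.

Under the same assumptions we obtain the Tao--Vu universality principle in probability and, in the bulk of the spectrum, a lower bound on the least singular value and delocalization of eigenvectors. These results are proved for a wider class, consisting of sums of independent matrices with small Hilbert--Schmidt norms and white total covariance.
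\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

We write $M_n$ for the space of complex $n\times n$ matrices, $\norm{\cdot}$ for the Hilbert--Schmidt norm, $\norm{\cdot}_{op}$ for the operator norm and $\sigma_{\min}$ for the least singular value. The empirical spectral distribution (ESD) of a matrix $Y\in M_n$ with eigenvalues $\lambda_1,\dots,\lambda_n\in\C$ is
\[
 L_n^Y:=\frac1n\sum_{j=1}^n\delta_{\lambda_j}.
\]
The letter $Z=Z_n$ always denotes a complex Ginibre matrix, whose entries are independent complex Gaussian variables of variance $1/n$. The uniform probability measure on the unit disc is denoted by $\mu_{\rm circ}$, and weak convergence in probability by $\Rightarrow_\p$.

The circular law says that the ESD of a normalized matrix with i.i.d.\ centered entries of finite variance converges to $\mu_{\rm circ}$. In this generality it is due to Tao and Vu \cite{TV}; see \cite{BC} for its history. For Hermitian matrices, much of the independence can be dropped. Schenker and Schulz-Baldes \cite{SS}, Kemp and Zimmermann \cite{KZ} and Polaczyk \cite{Pol} treat matrices whose entries are divided into independent blocks, with arbitrary dependence inside a block. We prove the circular law in this model for uncorrelated entries.

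Hermitian arguments do not suffice here, because changing one entry of a non-normal matrix can move all of its eigenvalues. One needs a lower bound on $\sigma_{\min}(Y-z)$. Such bounds usually come from conditioning on all rows but one and applying an anti-concentration inequality. In the block model a row may be a function of the other rows. Existing circular laws with dependence assume more structure: independent rows \cite{Ada,CP}, log-concavity \cite{AC}, exchangeability \cite{ACW}, independent pairs of transposed entries (see the recent paper \cite{HS}), or a fixed Kronecker pattern \cite{NO}. Alt and Kr\"uger \cite{AK} allow general decaying correlations. They take a bound on $\sigma_{\min}$ as a hypothesis and verify it when the entries have conditional densities. We know of no earlier result covering discrete entries and arbitrary partitions, even into blocks of size three.

Our proof uses no anti-concentration inequality. We show that, with high probability, every possible value of every block is a small perturbation of the resolvent of the Hermitization, down to the spectral scale $(\log n)^{12}/n$. An approximate integration by parts is then valid slightly below the scale $1/n$, and convexity turns it into a bound on $\sigma_{\min}$.

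Several ideas are borrowed. Following resolvents along the characteristics of the Burgers equation goes back to Pastur, and was developed on local scales in \cite{HL,SW} among other works. Two-resolvent bounds in terms of the Hilbert--Schmidt norm of the observable were proved for Wigner matrices in \cite{CES2,CEH}. Resolvent comparison below the eigenvalue spacing was used to control small singular values in \cite{CES1}. Universality for general sums of independent matrices was established in the self-adjoint case by Brailovskaya and van Handel \cite{BvH}.

The results are stated in Section~\ref{S:Main} and illustrated in Section~\ref{S:Ex}. Section~\ref{S:Aux} collects resolvent identities and other tools, and Section~\ref{S:Proofs} contains the proofs.

\section{Main results}\label{S:Main}

We use the following notion from \cite{Pol}.

\begin{defn}
A random matrix $X\in M_n$ belongs to $\mathcal S(d)$ if $\{1,\dots,n\}^2$ has a partition into sets $I_1,\dots,I_N$, each with at most $d$ elements, for which the vectors $(X_{ij})_{(i,j)\in I_r}$, $r\le N$, are independent.
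\end{defn}

Two earlier theorems are closest to ours. The first is a special case of the main result of \cite{Pol}. Here and below, $\dist$ is any metric that metrizes weak convergence.

\begin{thm}[Polaczyk]\label{T:Pol}
Let $X_n\in\mathcal S(d_n)$ be Hermitian, with $d_n=o(n^2)$ and with uniformly square integrable entries. Then $\dist(L_n^{X_n/\sqrt n},\E L_n^{X_n/\sqrt n})\to_\p0$.
\end{thm}

The second is due to Nguyen and O'Rourke \cite{NO} and answers a question of Tao. It gives the circular law for $\sum_{i,j}\xi^{ij}\otimes e_ie_j^*$, suitably normalized. Here the $\xi^{ij}$ are i.i.d.\ matrices of fixed size, whose entries are centered, orthogonal in $L^2$, of equal variance and with a finite moment of order greater than two.

In our main theorem the partition is arbitrary and the blocks may be almost as large as a row.

\begin{thm}\label{T:main}
Let $X_n=(x_{ij})\in\mathcal S(d_n)$ satisfy
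\[
 \E x_{ij}=0,\qquad \E|x_{ij}|^2=1,\qquad
 \E x_{ij}\overline{x_{i'j'}}=\E x_{ij}x_{i'j'}=0\quad\text{for }(i,j)\ne(i',j').
\]
Assume one of the following:
\begin{enumerate}[label=\alph*)]
\item $\sup_{n,i,j}\E\exp(c|x_{ij}|)<\infty$ for some $c>0$, and $d_n\le n/(\log n)^{203}$ for large $n$;
\item $\sup_{n,i,j}\E|x_{ij}|^k<\infty$ for some $k>2$, and $d_n\le n^{1-2/k-\varepsilon}$ for some $\varepsilon>0$ and large $n$.
\end{enumerate}
Then $L_n^{X_n/\sqrt n}\Rightarrow_\p\mu_{\rm circ}$. Moreover, for all deterministic $A_n\in M_n$ with $\norm{A_n}^2=O(n)$,
\[
 \dist\big(L_n^{A_n+X_n/\sqrt n},L_n^{A_n+Z_n}\big)\to_\p0 .
\]
\end{thm}

\begin{rk}\label{R:opt}
The bound in a) cannot be replaced by $d_n\le cn$, for any $c>0$. Fix an integer $k\ge1/c$ and let $n=km^2$, where $m$ is a power of two. Let $v_1,\dots,v_m$ be the rows of an $m\times m$ Hadamard matrix, written as column vectors. Cut $X_n$ into $m\times m$ squares and fill them independently with $\pm v_av_b^T$, where the sign, $a$ and $b$ are independent and uniform. The entries are pairwise independent signs, and $d_n=n/k$.

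Conjugation by a block diagonal orthogonal matrix turns $v_av_b^T$ into $me_ae_b^T$. A given row of the new matrix vanishes with probability $(1-1/m)^{km}$. Hence $\liminf\E L_n^{X_n/\sqrt n}(\{0\})\ge e^{-k}$, and the circular law fails.
\end{rk}

We have not optimized the power of the logarithm, and we do not know whether $d_n=o(n)$ suffices. Theorem~\ref{T:main} is a case of a statement that does not refer to a basis.

\begin{defn}
A centered random matrix $W\in M_n$ is $K$-white if, for all deterministic $M,M'\in M_n$,
\begin{equation}\label{E:white}
 \E|\tr WM|^2=\frac{\norm M^2}{n},\qquad |\E\tr(WMWM')|\le \frac Kn\norm M\norm{M'} .
\end{equation}
\end{defn}

The first condition says that the entries of $\sqrt nW$ are orthonormal in $L^2$. Given this, the second holds with $K=1$ if $\E W_{ij}W_{i'j'}=0$ for distinct positions, and in particular if $W$ is real. Some condition of this kind is needed, since the GUE satisfies the first one.

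\begin{defn}
Put $\rho=(\log n)^{-100}$. We write $(X_n)\in\cW$ if there is $K$ such that, for large $n$, the matrix $X_n$ is $K$-white and is a sum of $N\le n^2$ independent centered matrices $X_{n,r}$ satisfying the Lindeberg-type conditions
\begin{equation}\label{E:Lind}
 \max_r\p(\norm{X_{n,r}}>\rho)\le\frac{\rho^2}{n},\qquad
 \sum_r\E|\tr X_{n,r}M|^2\I{\{\norm{X_{n,r}}>\rho\}}\le\frac{\rho^2}{n}\norm M^2\quad(M\in M_n).
\end{equation}
\end{defn}

\begin{thm}\label{T:general}
Let $(X_n)\in\cW$, and let $A_n$ be deterministic with $\norm{A_n}^2=O(n)$. Then
\[
 \dist\big(L_n^{A_n+X_n},L_n^{A_n+Z_n}\big)\to_\p0,\qquad
 \dist\big(L_n^{A_n+X_n},\E L_n^{A_n+X_n}\big)\to_\p0 .
\]
Furthermore, $L_n^{X_n}\Rightarrow_\p\mu_{\rm circ}$.
\end{thm}

The main step is an estimate for the least singular value and the determinant. For $A\in M_n$ and $u>0$ let
\[
 \Lambda_A(u)=\frac1{2n}\log\det(u+A^*A),\quad g_A(u)=\frac1n\tr(u+A^*A)^{-1},\quad
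 U(A)=\sup_{u>0}\Big(\Lambda_A(u)-\frac u2\Big).
\]
The last expression is the known formula for the logarithmic determinant of the sum of $A$ and a free circular element, cf.\ \cite{Zho}. For $\kappa\in(0,1]$ we say that $A$ is \emph{$\kappa$-bulk} if $g_A(\kappa^2)\ge1$. For example, $-zI$ is $\kappa$-bulk when $|z|^2\le1-\kappa^2$, and then $U(-zI)=(|z|^2-1)/2$.

\begin{thm}\label{T:lsv}
Let $(X_n)\in\cW$ and $\kappa\in(0,1]$. Let $A_n$ be deterministic and $\kappa$-bulk, with $\norm{A_n}^2=O(n)$. Then, with probability $1-O(1/\log n)$,
\[
 \sigma_{\min}(A_n+X_n)\ge\frac1{n(\log n)^{15}},\qquad
 \frac1n\log|\det(A_n+X_n)|=U(A_n)+O\big((\log n)^{-1/2}\big).
\]
\end{thm}

\section{Consequences and examples}\label{S:Ex}

\subsection{Pairwise independent signs}
Partition the positions in any way into sets with fewer than $2^m$ elements. For each set draw $m$ independent signs, and fill the set with the products of these signs over distinct nonempty subsets of $\{1,\dots,m\}$. For $m=2$ this gives triples $(\epsilon,\epsilon',\epsilon\epsilon')$ in arbitrary positions.

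If $2^m\le n/(\log n)^{203}$, the resulting matrix obeys the circular law. By Theorem~\ref{T:lsv} with $A_n=0$, it is invertible with probability tending to one. With sets of the largest allowed size, the construction uses only $O(n(\log n)^{204})$ random bits.

\subsection{Kronecker and quaternionic matrices}
In the model of \cite{NO}, with $\xi^{ij}$ of fixed size $d\times d$, the normalized matrix is $d^2$-white. It satisfies \eqref{E:Lind} by the computation in the proof of Theorem~\ref{T:main}. Thus Theorem~\ref{T:general} applies, and the $\xi^{ij}$ need not be identically distributed if their moments are bounded uniformly. This covers the quaternionic matrices of \cite{NO}. That paper proves almost sure convergence, which we do not obtain.

\subsection{Sums of rank one matrices and sparse matrices}
Let $u_r,v_r$ be independent random unit vectors in $\R^n$ with $\E u_ru_r^T=\E v_rv_r^T=I/n$, and let $\epsilon_r$ be independent signs. If $n(\log n)^{200}\le N\le n^2$, then $\sqrt{n/N}\sum_{r\le N}\epsilon_ru_rv_r^T$ belongs to $\cW$. Nothing else is required of the vectors.

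The class $\cW$ also contains normalized sparse matrices, in which independent copies of a bounded centered variable are each retained with probability at least $(\log n)^{201}/n$. For sparse matrices the circular law is known under much weaker assumptions \cite{RT}. The universality principle was proved by Wood \cite{Woo} for retention probability $n^{\alpha-1}$, $\alpha>0$.

\subsection{Eigenvectors}
The proof also gives delocalization in the bulk.

\begin{prop}\label{P:deloc}
Let $(X_n)\in\cW$ and $\varepsilon\in(0,1)$. There is a constant $C$ such that, with probability tending to one, every unit eigenvector $v$ of $X_n$ whose eigenvalue satisfies $|\lambda|\le1-\varepsilon$ has $\max_j|v_j|\le C(\log n)^8/\sqrt n$.
\end{prop}

\section{Auxiliary lemmas, facts and definitions}\label{S:Aux}

From now on $\ell=\log n$ and $n$ is large. We write $a\lesssim b$ for $a\le Cb$, where $C$ depends only on $\kappa$ and $K$.

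For $E\in M_n$ put
\[
 E^+=\begin{bmatrix}0&E\\0&0\end{bmatrix},\qquad E^-=(E^+)^*,\qquad\wh E=E^++E^-.
\]
For $Y\in M_n$ and real $y\ne0$ let $G(y)=(\wh Y-iy)^{-1}$. If $\eta>0$, then
\[
 G(\eta)=\begin{bmatrix}iP&F^*\\F&iQ\end{bmatrix},\qquad
 P=\frac{\eta}{\eta^2+YY^*},\quad Q=\frac{\eta}{\eta^2+Y^*Y},\quad F=Y^*\frac1{\eta^2+YY^*}.
\]
For $B\in M_n$ and $\eta,\xi>0$ we consider three functions of $Y$:
\begin{align*}
 h(\eta)&=\tfrac1n\tr P=\tfrac1n\tr Q,\\
 a_B(\eta)&=\tr FB=\tr G(\eta)B^+,\\
 q_B(\eta,\xi)&=\tr P(\eta)BQ(\xi)B^*=\tr\big(\im G(\eta)\,B^+\im G(\xi)\,B^-\big).
\end{align*}
Primes on $h$ and $a_B$ denote derivatives in $\eta$, and $D$ denotes the real derivative in $Y$. We have $\partial_\eta G=iG^2$ and $DG[E]=-G\wh EG$. The spectral theorem gives
\begin{equation}\label{E:elem}
\begin{gathered}
 \norm{G(\eta)}^2=\frac{2nh}\eta,\qquad |h'|\le\frac h\eta\le\frac1{\eta^2},\qquad|h''|\le\frac{2h}{\eta^2},\qquad
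 |\partial_\eta q_B|\le\frac{q_B}\eta,\qquad|\partial_\xi q_B|\le\frac{q_B}\xi,\\
 a_B'=-2\tr FPB,\qquad a_B''=-2\tr G^3B^+ .
\end{gathered}
\end{equation}

Perturbations of $Y$ will be measured in the following norm.

\begin{defn}
Given a scale $\omega>0$, let $T=T_Y=(\wh Y^2+\omega^2)^{-1/4}$ and $|E|_Y=\norm{T\wh ET}$.
\end{defn}

Note that $\norm T_{op}^2\le1/\omega$. Since $T$ is block diagonal, $\norm{TE^\pm T}\le|E|_Y$.

\begin{lemma}\label{L:T}
Let $|y|\ge\omega$.
\begin{enumerate}[label=\roman*)]
\item $G(y)=TJT$, where $J$ is a function of $\wh Y$ and $\norm J_{op}\le1$.
\item If $\omega=y_0<\dots<y_k$, $y_{j+1}\le3y_j$ and $y_k\ge\norm Y_{op}$, then $T^2\le10\sum_j\im G(y_j)$.
\item If $|Y'-Y|_Y\le1/2$, then the resolvent of $Y'$ at $y$ equals $T_YJT_Y$ with $\norm J_{op}\le2$. If also $\omega\ge1/n$ and $\norm{Y'}\le n^2$, then $\norm{T_{Y'}MT_{Y'}}\lesssim\ell\norm{T_YMT_Y}$ for all $M\in M_{2n}$.
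\end{enumerate}
\end{lemma}

\begin{proof}
Part i) is immediate. For ii), given an eigenvalue $x$ of $\wh Y$, choose $j$ with $y_j\le\max(|x|,\omega)\le3y_j$. Then $(x^2+\omega^2)^{-1/2}\le1/y_j\le10y_j/(x^2+y_j^2)$.

The first claim of iii) follows from i) and the Neumann series. It shows that the imaginary part of the resolvent of $Y'$ is at most $2T_Y^2$. Applying ii) to $Y'$ with dyadic $y_j$ gives $T_{Y'}^2\lesssim\ell T_Y^2$. Hence $\norm{T_{Y'}T_Y^{-1}}_{op}^2\lesssim\ell$, which implies the second claim.
\end{proof}

We regard $M_n$ as a real Hilbert space with inner product $\re\tr AB^*$. The covariance operator of a centered random matrix $X$ is denoted by $\Sigma_X$, so that $\E m(X)=\tr(\Sigma_Xm)$ for every real quadratic form $m$. We have $\Sigma_Z=\mathrm{Id}/(2n)$, and $\Sigma_W\le\mathrm{Id}/n$ if $W$ is white. For a function $f$ and a fixed $Y$ put
\[
 \cL_Xf(Y)=\tfrac12\E\,D^2f(Y)[X,X].
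\]

\begin{lemma}\label{L:white}
If $W$ is $K$-white and $M,M'\in M_{2n}$, then
\[
 \big|\E\tr M\wh WM'\wh W-\E\tr M\wh ZM'\wh Z\big|\le\frac Kn\norm M\norm{M'},\qquad
 \E\norm{M\wh ZM'}^2\le\frac1n\norm M^2\norm{M'}^2 .
\]
\end{lemma}

\begin{proof}
In terms of $n\times n$ blocks,
\[
 \tr M\wh WM'\wh W=\tr M_{11}WM'_{22}W^*+\tr M_{22}W^*M'_{11}W+\tr M_{21}WM'_{21}W+\tr M_{12}W^*M'_{12}W^*.
\]
The first two terms have total mean $(\tr M_{11}\tr M'_{22}+\tr M_{22}\tr M'_{11})/n$, both for $W$ and for $Z$. The means of the last two vanish for $Z$ and are bounded by \eqref{E:white} for $W$. For the second inequality, apply this computation to $M^*M$ and $M'M'^*$.
\end{proof}

\begin{lemma}\label{L:gen}
We have $\cL_Zh=hh'$, $\ \cL_Za_B'=ha_B''+h'a_B'$, and
\[
 \cL_Zq_B(\eta,\xi)=h(\eta)\partial_\eta q_B+h(\xi)\partial_\xi q_B+\frac{2\eta\xi}n\Big|\frac{a_B(\eta)-a_B(\xi)}{\xi^2-\eta^2}\Big|^2,
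\]
where the quotient is extended continuously to $\eta=\xi$.
\end{lemma}

\begin{proof}
Since $\E\wh ZG\wh Z=ihI$, we have $\cL_ZG=ihG^2=h\partial_\eta G$. This gives the first two identities and the first two terms of the third. The remaining term is $\E\tr DP(\eta)[Z]\,B\,DQ(\xi)[Z]\,B^*$, where
\[
 DP[Z]=-PZF-F^*Z^*P,\qquad DQ[Z]=-FZQ-QZ^*F^*.
\]
It equals $\frac1n\cdot2\re\big(\tr(Q(\xi)F(\eta)B)\,\overline{\tr(F(\xi)P(\eta)B)}\big)$. The two traces are $\xi w$ and $\eta w$, where
\[
 w=\tr Y^*(\eta^2+YY^*)^{-1}(\xi^2+YY^*)^{-1}B=\frac{a_B(\eta)-a_B(\xi)}{\xi^2-\eta^2}.\qedhere
\]
\end{proof}

The next lemma describes the characteristics. Let $h_A(s)=sg_A(s^2)$ be the function $h$ of the matrix $A$.

\begin{lemma}\label{L:char}
Let $A$ be $\kappa$-bulk. There is a unique $s_0\in[\kappa,1]$ with $g_A(s_0^2)=1$, and $U(A)=\Lambda_A(s_0^2)-s_0^2/2$. For $s\ge s_0$ and $t\in[0,1]$ put $\eta_t(s)=s-th_A(s)$. Then $\eta_1(s_0)=0$, $h_A(s)\le1$ and $\kappa^2/2\le\partial_s\eta_t\le2$. The function $\bar h_t$ defined by $\bar h_t(\eta_t(s))=h_A(s)$ is Lipschitz with constant $b:=2/\kappa^2$.
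\end{lemma}

\begin{proof}
The function $g_A=2\Lambda_A'$ is strictly decreasing and $g_A(u)\le1/u$. This proves the claims about $s_0$. Let $s\ge s_0$ and $g=g_A(s^2)\le1$. Then $h_A^2=s^2g^2\le1$ and $|h_A'|\le g\le1$. Jensen's inequality gives $g_A'\le-g_A^2$, so
\[
 h_A'\le g-2\kappa^2g^2\le1-\kappa^2/2 .
\]
The remaining assertions follow.
\end{proof}

Finally, we recall three known facts.

\begin{lemma}[Hoffman--Wielandt inequality]\label{L:HW}
If $f$ is $1$-Lipschitz, then the averages of $f$ over the singular values of $A$ and of $A'$ differ by at most $\norm{A-A'}/\sqrt n$.
\end{lemma}

\begin{lemma}[Richter \cite{Ric}]\label{L:Ric}
Given $m$ integrable real functions on a probability space, there is a probability measure supported on at most $m+1$ points of this space which gives them the same integrals.
\end{lemma}

\begin{lemma}[\cite{Tro}, Theorem 1.6]\label{L:Bern}
Let $X\in M_n$ be a sum of independent centered matrices of operator norm at most $R$. If $\norm{\E XX^*}_{op}$ and $\norm{\E X^*X}_{op}$ are at most $v$, then $\p(\norm X_{op}\ge x)\le2n\exp\big(-x^2/(2v+2Rx/3)\big)$.
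\end{lemma}

\section{Proofs}\label{S:Proofs}

Most of the work goes into the following proposition. It concerns bounded summands, and it allows the errors in the covariance that truncation will produce. Recall that $\rho=\ell^{-100}$, and put $\eta_*=\ell^{12}/n$.

\begin{prop}\label{P:core}
Let $A$ be $\kappa$-bulk with $\norm A\le n$. Let $X=\sum_{r\le N}X_r$, where $N\le n^2$ and the $X_r$ are independent and centered, with $\norm{X_r}\le2\rho$. Suppose that, for some $K$-white $W$,
\[
 \Sigma_X=\Sigma_W+\Sigma_1-\Sigma_2,\qquad\norm{\Sigma_1}_{op}\le\rho/n,\qquad\Sigma_2\ge0,\qquad\tr\Sigma_2\le\rho .
\]
Then $Y=A+X$ has the following properties.
\begin{enumerate}[label=\roman*)]
\item With probability at least $1-n^{-60}$, $\ \max_j\big((Y^*Y+\eta_*^2)^{-1/2}\big)_{jj}\lesssim\ell^4$.
\item With probability $1-O(1/\ell)$, $\ \sigma_{\min}(Y)\ge1/(n\ell^{15})$ and $\big|\frac1n\log|\det Y|-U(A)\big|\lesssim\ell^{-1/2}$.
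\end{enumerate}
\end{prop}

\subsection*{Proof of Proposition \ref{P:core}: the observables}

We may assume that each $X_r$ takes $O(n^4)$ values. Indeed, fix one of the two events in the statement and apply Lemma~\ref{L:Ric} to $X_1,\dots,X_N$ in turn. At each step we keep the bound $\norm{X_r}\le2\rho$, the first and second moments of $X_r$, and the probability of the event.

Let $\cB$ consist of all nonzero values of the $X_r$ divided by their norms, an orthonormal eigenbasis of $\Sigma_2$, and the matrix units $e_ie_j^*$. Then $|\cB|\le n^7$. We call $\lambda B$ a \emph{jump} if $B\in\cB$ and $\lambda\in[-2\rho,2\rho]$. Since $\Sigma_X\le2\,\mathrm{Id}/n$,
\begin{equation}\label{E:dom}
 \E m(X)\le4\E m(Z)\quad\text{for every nonnegative quadratic form }m .
\end{equation}

Define $s_*>s_0$ by $\eta_1(s_*)=\eta_*$. At time $t$, the matrix $T$ and the norm $|\cdot|_Y$ are taken at the scale
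\[
 \omega=\omega_t=\eta_t(s_*)=\eta_*+(1-t)h_A(s_*).
\]
We have $s_*-s_0\lesssim\eta_*$ and $h_A(s_*)=s_*-\eta_*\ge\kappa/2$. Therefore
\begin{equation}\label{E:omega}
 \omega_t\le2,\qquad\nu:=n\omega_t\ge\ell^{12},\qquad\int_0^1\frac{dt}{\omega_t}\lesssim\ell .
\end{equation}

Let $\mathcal N=(s_*+n^{-10}\mathbb Z)\cap[s_*,n^3]$. For $s,s'\in\mathcal N$ write $\eta=\eta_t(s)$ and $\xi=\eta_t(s')$. The \emph{observables} are the following functions $\varphi(t,Y)$, where $s,s'\in\mathcal N$, $B\in\cB$ and $\theta\in\{\pm1,\pm i\}$:
\begin{align*}
 \text{(I)}\quad&\pm e^{-bt}\ell^4\big(h(\eta)-h_A(s)\big),\\
 \text{(II)}\quad&\tfrac12\kappa^2e^{-bt}(\eta/n)^{1/2}\re\big(\theta a_B'(\eta)\big),\\
 \text{(III)}\quad&\ell^{-2}q_B(\eta,\xi).
\end{align*}
There are at most $n^{34}$ of them. At $t=0$ we have $\eta,\xi\ge\kappa$, so the trivial bounds $|a_B'|\le\sqrt n/\eta^2$ and $q_B\le1/(\eta\xi)$ give
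\begin{equation}\label{E:init}
 \varphi(0,A)\le1/2\quad\text{for all }\varphi .
\end{equation}

We call $Y$ \emph{$t$-good} if $\norm Y\le n^2$ and $\varphi(t,Y)\le2$ for all $\varphi$. The first condition holds for every matrix $A+\sum_rc_rX_r$ with $|c_r|\le1$, so it is automatic in all our applications.

\begin{lemma}\label{L:good}
Let $Y$ be $t$-good, $B\in\cB$ and $\omega\le\eta\le\eta_t(\max\mathcal N)$. Then
\begin{gather}
 |h(\eta)-\bar h_t(\eta)|\lesssim\ell^{-4},\qquad h(\eta)\le2,\qquad|h'(\eta)|\le b+\frac{C}{\ell^2\eta},\qquad|a_B'(\eta)|\lesssim\Big(\frac n\eta\Big)^{1/2},\label{E:good1}\\
 \tr T^2\lesssim n\ell,\qquad|B|_Y\lesssim\ell^2 .\label{E:good2}
\end{gather}
\end{lemma}

\begin{proof}
The first and last bounds in \eqref{E:good1} hold on $\eta_t(\mathcal N)$ by definition. They extend to the whole interval, because the mesh is at most $2n^{-10}$ and $|h'|,|a_B''|\le n^4$ by \eqref{E:elem}. The second bound follows from the first.

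The third bound is trivial for $\eta\ge1$. For $\eta<1$, Taylor's formula with step $\delta=\eta/\ell^2$ and \eqref{E:elem} give
\[
 |h'(\eta)|\le\frac{b\delta+C\ell^{-4}}\delta+\frac{C\delta}{\eta^2}\le b+\frac{C}{\ell^2\eta}.
\]

Now apply Lemma~\ref{L:T}\,ii) with $O(\ell)$ points $y_j\in\eta_t(\mathcal N)$. We get $\tr T^2\lesssim n\sum_jh(y_j)\lesssim n\ell$ and
\[
 |B|_Y^2=\tr T^2\wh BT^2\wh B\lesssim\sum_{j,k}q_B(y_j,y_k)\lesssim\ell^4 .\qedhere
\]
\end{proof}

To each observable we attach the nonnegative quadratic form
\[
 m_{\varphi,Y}(E)=\frac{|E|_Y^2}\nu+\sum_{R,y}\norm{TRG(y)\wh ET}^2 .
\]
Here $R\in\{B^+,B^-\}$, and $y$ ranges over $\pm\eta$ in type (II) and over $\pm\eta,\pm\xi$ in type (III). In type (I) the sum is omitted. Taking adjoints shows that the sum also controls $\norm{T\wh EG(y)RT}^2$.

\begin{lemma}\label{L:der}
Let $Y$ be $t$-good and $m=m_{\varphi,Y}$. For all $E,E_1,E_2,E_3\in M_n$,
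\begin{gather}
 |D\varphi[E]|\lesssim\ell^4\min\big(|E|_Y,m(E)^{1/2}\big),\label{E:d1}\\
 |D^2\varphi[E_1,E_2]|\lesssim\ell^4\sum_{i\le2}m(E_i),\qquad
 |D^3\varphi[E_1,E_2,E_3]|\lesssim\ell^4\max_i|E_i|_Y\sum_{i\le3}m(E_i),\label{E:d2}\\
 m(E)\lesssim\ell^4|E|_Y^2,\qquad\E m(Z)\lesssim\ell^5/\omega,\label{E:m}\\
 |\cL_W\varphi-\cL_Z\varphi|\lesssim\ell^{-2}/\omega .\label{E:WZ}
\end{gather}
\end{lemma}

\begin{proof}
Up to an additive constant, $\varphi$ is a sum of boundedly many terms $\re(c\psi)$. According to the type, $\psi$ is
\[
 n^{-1}\tr G,\qquad(\eta/n)^{1/2}\tr G^2R,\qquad\text{or}\qquad\tr GRGR .
\]
Each $G$ stands for one of the resolvents appearing in $m$, and each $R$ for one of $B^\pm$. The coefficient satisfies $|c|\lesssim\ell^4$ in type (I) and $|c|\lesssim1$ otherwise.

A derivative of $\psi$ of order $k\in\{1,2,3\}$ is a sum of boundedly many traces of cyclic words. In these words the letters $R$ and $\wh E_i$ are separated by resolvents. In types (I) and (II) exactly one separator is $G^2$, and we bound its extra factor in operator norm by $1/\eta$. Together with the prefactor of $\psi$, this gives at most $\nu^{-1}$ in type (I) and $\nu^{-1/2}$ in type (II).

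Write each separator in the form $TJT$, and bound the trace of a product of at least two factors by the product of their Hilbert--Schmidt norms. A letter $\wh E_i$ then contributes $|E_i|_Y$, and a letter $R$ contributes $|B|_Y\lesssim\ell^2$. Alternatively, a letter $R$ and a neighbouring $\wh E_i$ separated by a single $G$ can be treated as one factor, which contributes $m(E_i)^{1/2}$. We call such a factor a pair.

\emph{Type (I).} For $k=1$ the bound is $n^{-1}\norm G|E|_Y\lesssim\nu^{-1/2}|E|_Y$. For $k\ge2$ it is $\nu^{-1}\prod_i|E_i|_Y$.

\emph{Type (II).} For $k=1$ the bound is $\ell^2\nu^{-1/2}|E|_Y$. For $k\ge2$, one of the two separators next to $R$ is a single $G$, which gives a pair. A second letter $\wh E_j$ absorbs the prefactor, since $\nu^{-1/2}|E_j|_Y\le m(E_j)^{1/2}$.

\emph{Type (III).} For $k=1$ we have both bounds $\ell^4|E|_Y$ and $\ell^2m(E)^{1/2}$. For $k\ge2$ the cyclic word contains two disjoint pairs.

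This proves \eqref{E:d1} and \eqref{E:d2}. The first bound in \eqref{E:m} follows from $\norm{TRG\wh ET}\le|B|_Y|E|_Y$. For the second, Lemma~\ref{L:white} and \eqref{E:good2} give
\[
 \E|Z|_Y^2\le\frac{(\tr T^2)^2}n\lesssim n\ell^2,\qquad
 \E\norm{TRG\wh ZT}^2\le\frac{|B|_Y^2}\omega\cdot\frac{\tr T^2}n\lesssim\frac{\ell^5}\omega .
\]

For \eqref{E:WZ}, cut each word of the second derivative at its two letters $\wh E$, and apply Lemma~\ref{L:white} to the two arcs. Apart from the extra factor discussed above, the possible arcs satisfy
\[
 \norm G\lesssim(n/\omega)^{1/2},\qquad\norm{GRG}\lesssim\ell^2/\omega,\qquad\norm{GRGRG}\lesssim\ell^4/\omega .
\]
The resulting bounds for the three types are $\ell^4/(\omega\nu)$, $\ell^2/(\omega\nu)$ and $\ell^4/(\omega\nu^{1/2})$. It remains to use $\nu\ge\ell^{12}$.
\end{proof}

\begin{lemma}\label{L:drift}
Let $Y$ be $t$-good. Then $(\partial_t+\cL_X)\varphi\le C\ell^{-2}/\omega$ if $\varphi(t,Y)\ge0$, and $(\partial_t+\cL_X)\varphi\le C/\omega$ otherwise. Moreover, for fixed $Y$, $\ \E(D\varphi[X])^2\lesssim\ell^{-4}/\omega$.
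\end{lemma}

\begin{proof}
By \eqref{E:d1}, $|D\varphi[E]|\lesssim\ell^4\norm E/\omega$. Hence $\E(D\varphi[X])^2\lesssim\ell^8/(n\omega^2)\le\ell^{-4}/\omega$.

Expand $\Sigma_1$ and $\Sigma_2$ in their eigenbases, the second of which lies in $\cB$. By \eqref{E:d2}, \eqref{E:m} and \eqref{E:good2},
\[
 |\cL_X\varphi-\cL_W\varphi|\lesssim\ell^4\rho\,\E m(Z)+\ell^4\rho\max_{B\in\cB}m(B)\lesssim\rho\ell^{12}/\omega .
\]
In view of \eqref{E:WZ}, we may therefore replace $\cL_X$ by $\cL_Z$. We now use Lemma~\ref{L:gen} and $\partial_t\eta_t(s)=-h_A(s)$.

In type (I),
\[
 (\partial_t+\cL_Z)\varphi=(h'-b)\varphi .
\]
In type (II) we have $|a_B''|\le2\norm{G^2}|B|_Y\lesssim\ell^2(n/\eta)^{1/2}/\eta$ and $|h-h_A(s)|\lesssim\ell^{-4}$. Hence
\[
 (\partial_t+\cL_Z)\varphi=\Big(h'-b-\frac{h_A(s)}{2\eta}\Big)\varphi+O\Big(\frac1{\ell^2\eta}\Big).
\]
In both types $-\varphi$ is also an observable, so $|\varphi|\le2$. The claim follows from the bound on $h'$ in \eqref{E:good1}.

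In type (III), the terms $(h(\eta)-h_A(s))\partial_\eta\varphi$ and $(h(\xi)-h_A(s'))\partial_\xi\varphi$ are $O(\ell^{-4}/\omega)$ by \eqref{E:elem}. For the last term of Lemma~\ref{L:gen}, which is symmetric, assume $\eta\le\xi$. Integrating the bound on $a_B'$ gives $|a_B(\xi)-a_B(\eta)|\lesssim\sqrt n(\sqrt\xi-\sqrt\eta)$. So this term is $\lesssim\eta\xi/\xi^3\le1/\omega$. It enters the drift of $\varphi$ with the factor $\ell^{-2}$.
\end{proof}

Put $p=200\ell$ and
\[
 w_\varphi=e^{p(\varphi-1)},\qquad V=V(t,Y)=\sum_\varphi w_\varphi .
\]
The next lemma shows that one jump changes these quantities very little.

\begin{lemma}\label{L:stab}
Let $\norm Y,\norm{Y'}\le n^2$ and $V(t,Y)\le8$. Suppose that $E_0=Y'-Y$ is a jump. Then $Y$ and $Y'$ are $t$-good, and $1/2\le w_\varphi(Y')/w_\varphi(Y)\le2$ for all $\varphi$. For every jump $E$,
\begin{align}
 m_{\varphi,Y'}(E)&\lesssim\ell^2\big(m_{\varphi,Y}(E)+m_{\varphi,Y}(E_0)\big),\label{E:s1}\\
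 m_{\varphi,Y}(E)&\lesssim\ell^2m_{\varphi,Y'}(E)+\rho^2\ell^4m_{\varphi,Y}(E_0).\label{E:s2}
\end{align}
\end{lemma}

\begin{proof}
At $Y$ all observables are at most $3/2$. Move along the segment from $Y$ to $Y'$. As long as the current point is $t$-good, \eqref{E:d1} and \eqref{E:good2} give $|D\varphi[E_0]|\lesssim\rho\ell^6=o(1/p)$. By continuity the whole segment is $t$-good, and the claim about the weights follows.

In particular, $|E_0|_Y$, $|E_0|_{Y'}$ and $|E|_Y$ are $O(\rho\ell^2)$. By Lemma~\ref{L:T}\,iii), exchanging $T_Y$ and $T_{Y'}$ on both sides of a matrix changes its norm by a factor $O(\ell)$. Let $G$ and $\widetilde G$ be the resolvents of $Y$ and $Y'$. The identity $\widetilde G=G-G\wh E_0\widetilde G$ and the same lemma give
\[
 \norm{T_YR(\widetilde G-G)\wh ET_Y}\le2|E|_Y\norm{T_YRG\wh E_0T_Y}.
\]
Both inequalities now follow from the triangle inequality.
\end{proof}

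\subsection*{Proof of Proposition \ref{P:core}: propagation in time}

\begin{lemma}\label{L:flow}
$\p\big(V(1,A+X)>1\big)\le n^{-60}$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth concave nondecreasing function with $\chi(x)=x$ on $[0,1]$, constant on $[2,\infty)$. Put
\[
 f=\chi(V),\qquad Y=A+\sqrt tX,\qquad\Theta(t)=\E f(t,Y).
\]
By \eqref{E:init}, $\Theta(0)\le n^{34}e^{-p/2}=n^{-66}$. For $t>0$,
\[
 \Theta'(t)=\E\partial_tf+\frac1{2\sqrt t}\sum_r\E Df(Y)[X_r].
\]

Fix $r$, let $Y^\circ=Y-\sqrt tX_r$, and let $X_r'$ be an independent copy of $X_r$. Expand $Df(Y)[X_r]$ around $Y^\circ$. Since $Y^\circ$ is independent of $X_r$, the constant term has mean zero and the linear term has mean $\sqrt t\,\E D^2f(Y^\circ)[X_r',X_r']$. In the latter we move the base point back to $Y$. This gives
\begin{equation}\label{E:ibp}
 \Theta'(t)\le\E(\partial_t+\cL_X)f(t,Y)+\sum_r\E\,\mathcal E_r ,
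\end{equation}
where $\mathcal E_r$ is the maximum of $|D^3f(Y')[E_1,E_2,E_3]|$ over $Y'$ in the segment $[Y^\circ,Y]$ and $E_i\in\{X_r,X_r'\}$.

\emph{The main term.} Since $\chi''\le0$, at every fixed point
\[
 (\partial_t+\cL_X)f\le\chi'(V)\sum_\varphi w_\varphi\Big(p(\partial_t+\cL_X)\varphi+\frac{p^2}2\E(D\varphi[X])^2\Big).
\]
If $\chi'(V)\ne0$, the point is $t$-good and Lemma~\ref{L:drift} applies. The observables with $\varphi<0$ have $w_\varphi\le n^{-200}$, so together they contribute at most $n^{-100}$. Concavity also gives $\chi'(V)V\le\chi(V)$. Hence
\begin{equation}\label{E:mainterm}
 \E(\partial_t+\cL_X)f\le\frac{C}{\ell\omega_t}\Theta(t)+n^{-100}.
\end{equation}

\emph{The error term.} Only points $Y'$ with $V(Y')\le2$ contribute to $\mathcal E_r$. For such a point let
\[
 S(Y')=\sum_\varphi w_\varphi(Y')\big(m_{\varphi,Y'}(X_r)+m_{\varphi,Y'}(X_r')\big).
\]
The directions $X_r,X_r'$ have $|\cdot|_{Y'}\lesssim\rho\ell^2$. For derivatives in these directions, \eqref{E:d1}, \eqref{E:d2} and the Cauchy--Schwarz inequality give
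\[
 |DV|\lesssim\rho\ell^7,\qquad|DV|^2+|D^2V|\lesssim\ell^{10}S(Y'),\qquad|D^3V|\lesssim\rho\ell^{17}S(Y').
\]
By the chain rule, $|D^3f(Y')|\lesssim\rho\ell^{17}S(Y')$. Lemma~\ref{L:stab} gives $V(Y^\circ)\le4$, and then \eqref{E:s1} with base point $Y^\circ$ gives $S(Y')\lesssim\ell^2S(Y^\circ)$. Thus
\[
 \E\,\mathcal E_r\lesssim\rho\ell^{19}\tau_r,\qquad
 \tau_r:=\E\,\I{\{V(Y^\circ)\le4\}}\sum_\varphi w_\varphi(Y^\circ)\,m_{\varphi,Y^\circ}(X_r').
\]
Here we used that $\tau_r$ does not change when $X_r'$ is replaced by $X_r$. The same fact and \eqref{E:s2}, with base point $Y^\circ$ and $E_0=\sqrt tX_r$, give
\[
 \tau_r\lesssim\ell^2\,\E\,\I{\{V(Y)\le8\}}\sum_\varphi w_\varphi(Y)\,m_{\varphi,Y}(X_r')+\rho^2\ell^4\tau_r .
\]
The last term is absorbed by the left-hand side. In the first term the base point $Y$ is the same for all $r$ and is independent of the $X_r'$. So we can sum over $r$ using \eqref{E:dom} and \eqref{E:m}. Since $V\I{\{V\le8\}}\le8\chi(V)$, we obtain
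\begin{equation}\label{E:errterm}
 \sum_r\E\,\mathcal E_r\lesssim\frac{\rho\ell^{26}}{\omega_t}\Theta(t).
\end{equation}

Combining \eqref{E:ibp}--\eqref{E:errterm} yields $\Theta'\le C\Theta/(\ell\omega_t)+n^{-100}$. Gr\"onwall's inequality and \eqref{E:omega} give $\Theta(1)\lesssim n^{-66}$. The lemma follows because $f\ge1$ when $V>1$.
\end{proof}

From now on $t=1$, $\omega=\eta_*$, $Y=A+X$ and $\mathcal G=\{V(1,Y)\le1\}$. On $\mathcal G$, by \eqref{E:good2},
\[
 2(T^2)_{ii}(T^2)_{n+j,n+j}=|e_ie_j^*|_Y^2\lesssim\ell^4\qquad(i,j\le n).
\]
The average of $(T^2)_{ii}$ over $i\le n$ is at least $h(\eta_*)\ge\kappa/4$. This proves part i) of Proposition~\ref{P:core}.

\subsection*{Proof of Proposition \ref{P:core}: the least singular value and the determinant}

Let $\zeta=1/(n\ell^{15})$, so that $\eta_*/\zeta=\ell^{27}$. Put $\langle x\rangle=(x^2+\eta_*^2)^{1/2}$ and
\[
 \gamma(x)=\arctan\frac x\zeta-\arctan\frac x{\eta_*}=\int_\zeta^{\eta_*}\re\frac1{x-iy}\,dy .
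\]
Then $|\gamma(x)|\lesssim\eta_*/\langle x\rangle$. The divided differences of $\gamma$ satisfy
\begin{equation}\label{E:dd}
 \gamma[x,x']\ge\frac1{2\zeta}\I{\{|x|,|x'|\le\zeta\}}-\frac{C\eta_*}{\langle x\rangle\langle x'\rangle}.
\end{equation}
Indeed, if $|x|,|x'|\ge\eta_*$, the integral formula gives $|\gamma[x,x']|\le\eta_*/|xx'|$. Suppose instead that $|x|\le\eta_*$. The divided difference of the first arctangent is at least the first term in \eqref{E:dd}. That of the second arctangent is at most $\min(1/\eta_*,\pi/|x-x'|)\lesssim1/\langle x'\rangle$.

We estimate $\E\tr\wh X\gamma(\wh Y)$ from both sides. All quantities in this computation are deterministically bounded by $n^6$, so events of probability $O(n^{-60})$ contribute $o(1)$.

By \eqref{E:dom} and Lemma~\ref{L:Bern}, $\norm X_{op}\le\ell$ outside such an event. On $\mathcal G$ we have $\tr|\gamma(\wh Y)|\lesssim\eta_*\tr T^2\lesssim\ell^{13}$. Therefore
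\begin{equation}\label{E:upper}
 \E\tr\wh X\gamma(\wh Y)\lesssim\ell^{14}.
\end{equation}

For the lower bound let $X'=\sum_rX_r'$ be an independent copy of $X$, and put $E_r=X_r'-X_r$. Exchanging $X_r$ with $X_r'$ and using $\E X_r'=0$, we get
\[
 \E\tr\wh X_r\gamma(\wh Y)=\E\tr\wh{X_r'}\big(\gamma(\wh Y+\wh E_r)-\gamma(\wh Y)\big).
\]
Expand the resolvents in the integral formula to first order in $E_r$. The remainder is $G\wh E_rG\wh E_r\widetilde G$, where $\widetilde G$ is the resolvent of $Y+E_r$.

Passing from the scale $\eta_*$ to the scale $\zeta$ multiplies $|\cdot|_Y$ by at most $\ell^{27}$. So, on $\mathcal G$, each jump $E$ has norm $\lesssim\ell^{29}\norm E=o(1)$ at the scale $\zeta$. By Lemma~\ref{L:T}\,i) and iii) at this scale, the remainders sum to at most
\[
 C\eta_*\ell^{87}\rho\sum_r\E\norm{X_r}^2+o(1)\le C\ell^{99}\rho+o(1)=o(1).
\]
In the first order term, the part linear in $X_r$ has mean zero, again because $\E X_r'=0$. Let $x_j$ be the eigenvalues of $\wh Y$, and write matrix entries in an orthonormal eigenbasis of $\wh Y$. Summing over $r$ gives
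\[
 \E\tr\wh X\gamma(\wh Y)=\E\sum_{j,k}\gamma[x_j,x_k]\,|(\wh{X'})_{jk}|^2+o(1).
\]
Let $\Pi$ be the spectral projection of $\wh Y$ onto $[-\zeta,\zeta]$, and let $\E'$ denote expectation over $X'$. On $\mathcal G$ we have $\eta_*\E'|X'|_Y^2\lesssim\eta_*n\ell^2=\ell^{14}$, by \eqref{E:dom}, Lemma~\ref{L:white} and \eqref{E:good2}. Thus \eqref{E:dd} and \eqref{E:upper} imply
\begin{equation}\label{E:weg}
 \zeta^{-1}\,\E\,\I{\mathcal G}\norm{\Pi\wh{X'}\Pi}^2\lesssim\ell^{14}.
\end{equation}

Suppose that $\mathcal G$ holds and $\sigma_{\min}(Y)\le\zeta$. Let $u,v$ be corresponding unit singular vectors. Then $(u,0)$ and $(0,v)$ lie in the range of $\Pi$, so $\norm{\Pi\wh{X'}\Pi}\ge|u^*X'v|$. For $B\in\cB$ we have $|u^*Bv|\le2\eta_*|B|_Y\lesssim\ell^{14}/n$. The assumption on $\Sigma_X$ now gives
\[
 \E'|u^*X'v|^2\ge\frac{1-2\rho}n-\rho\max_{B\in\cB}|u^*Bv|^2\ge\frac1{2n}.
\]
Together with \eqref{E:weg}, this shows that
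\[
 \p(\sigma_{\min}(Y)\le\zeta)\lesssim n\zeta\ell^{14}+n^{-60}\lesssim1/\ell .
\]

It remains to compute the determinant. With probability $1-O(1/\ell)$, the event $\mathcal G$ holds, $\sigma_{\min}(Y)>\zeta$ and $\norm X^2\le n\ell$. Assume all three. Apply the inequality $\log(1+x)\le\frac x{1+x}(1+\log(1+x))$ with $x=\eta_*^2/\sigma^2$, for each singular value $\sigma$ of $Y$. This gives
\[
 0\le\Lambda_Y(\eta_*^2)-\frac1n\log|\det Y|\lesssim\ell\eta_*h(\eta_*)\lesssim\ell^{13}/n .
\]
Next, $h(\eta)$ is the derivative of $\Lambda_Y(\eta^2)$ in $\eta$. Put $y=\eta_1(\ell)=\ell+O(1/\ell)$. By \eqref{E:good1} and the substitution $\eta=\eta_1(s)$,
\[
 \Lambda_Y(y^2)-\Lambda_Y(\eta_*^2)=\int_{\eta_*}^y\bar h_1(\eta)\,d\eta+O(\ell^{-3})
 =\Big[\Lambda_A(s^2)-\tfrac12h_A(s)^2\Big]_{s=s_*}^{s=\ell}+O(\ell^{-3}).
\]
At $s=s_*$ the bracket equals $U(A)+O(\eta_*)$, because $h_A(s_0)=s_0$. At $s=\ell$ it equals $\Lambda_A(y^2)+O(\ell^{-2})$. Finally, Lemma~\ref{L:HW} gives $|\Lambda_Y(y^2)-\Lambda_A(y^2)|\le\norm X/(2y\sqrt n)\lesssim\ell^{-1/2}$. Hence $\Lambda_Y(\eta_*^2)=U(A)+O(\ell^{-1/2})$, and Proposition~\ref{P:core} is proved.\qed

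\subsection*{Proofs of Theorem \ref{T:lsv} and Proposition \ref{P:deloc}}

\begin{proof}[Proof of Theorem \ref{T:lsv}]
We drop the index $n$. Let $\mathcal J=\{r:\norm{X_r}>\rho\}$, $\pi_r=\p(r\in\mathcal J)$ and $C_r=\E(X_r\mid r\notin\mathcal J)$. Let $\widetilde X_r$ be independent matrices with the conditional laws of $X_r-C_r$ given $r\notin\mathcal J$. They are centered and $\norm{\widetilde X_r}\le2\rho$. Conditionally on $\mathcal J$ and $(X_r)_{r\in\mathcal J}$, the matrix $A+X$ has the law of
\[
 A'+\sum_{r\notin\mathcal J}\widetilde X_r,\qquad\text{where}\quad A'=A+\sum_{r\in\mathcal J}X_r+\sum_{r\notin\mathcal J}C_r .
\]
The covariance of the random part is $\Sigma_X+\Sigma_1-\Sigma_2$, where
\[
 \Sigma_1=\sum_r\big(\Sigma_{\widetilde X_r}-\Sigma_{X_r}\big),\qquad\Sigma_2=\sum_{r\in\mathcal J}\Sigma_{\widetilde X_r}.
\]

Let $\lambda$ be a real linear functional of norm one. Put $\alpha_r=\E\lambda(X_r)^2$ and $\beta_r=\E\lambda(X_r)^2\I{\{r\in\mathcal J\}}$. Since $X_r$ is centered, $\lambda(C_r)^2\le\pi_r\beta_r/(1-\pi_r)^2\le\beta_r$. Therefore
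\[
 \big|\E\lambda(\widetilde X_r)^2-\alpha_r\big|=\Big|\frac{\alpha_r-\beta_r}{1-\pi_r}-\lambda(C_r)^2-\alpha_r\Big|\le2\pi_r\alpha_r+3\beta_r .
\]
By \eqref{E:white} and \eqref{E:Lind}, $\norm{\Sigma_1}_{op}\le5\rho^2/n$ and $\E\tr\Sigma_2\le2\sum_r\pi_r\E\norm{X_r}^2\le2\rho^2$.

The matrix $A'-A$ is a sum of independent centered terms. Summing \eqref{E:Lind} over the matrix units $M$ gives
\[
 \E\norm{A'-A}^2\le2\sum_r\E\norm{X_r}^2\I{\{r\in\mathcal J\}}\le2\rho^2n .
\]
So with probability $1-O(\rho)$,
\begin{equation}\label{E:cond}
 \tr\Sigma_2\le\rho,\qquad\norm{A'-A}^2\le\rho n .
\end{equation}

Since $(1/g_A)'\ge1$, we have $g_A(\kappa^2/4)\ge(1-3\kappa^2/4)^{-1}$. By Lemma~\ref{L:HW}, on the event \eqref{E:cond} the matrix $A'$ is $(\kappa/2)$-bulk and $|U(A')-U(A)|\lesssim\sqrt\rho$. Now apply Proposition~\ref{P:core}\,ii) conditionally, with the original matrix $X$ in the role of $W$.
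\end{proof}

\begin{proof}[Proof of Proposition \ref{P:deloc}]
Take a $(1/n)$-net of $O(n^2)$ points in the disc $|z|\le1-\varepsilon$. For each of its points, $A=-zI$ is $\sqrt\varepsilon$-bulk. The event \eqref{E:cond} does not depend on $z$. Hence, with probability tending to one, the conclusion of Proposition~\ref{P:core}\,i) holds for $Y=X_n-z$ at all points of the net.

Given $v$, choose $z$ in the net with $\norm{Yv}\le1/n\le\eta_*$, and put $S=(Y^*Y+\eta_*^2)^{1/2}$. By the Cauchy--Schwarz inequality,
\[
 |v_j|^2\le(S^{-1})_{jj}\,v^*Sv\lesssim\ell^4\eta_*=\ell^{16}/n .\qedhere
\]
\end{proof}

\subsection*{Proofs of Theorems \ref{T:general} and \ref{T:main}}

\begin{proof}[Proof of Theorem \ref{T:general}]
Theorem~\ref{T:lsv} identifies the logarithmic potential only in the bulk. We will show that the bulk carries all the mass.

By Lemma~\ref{L:HW},
\begin{equation}\label{E:growth}
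 \big|\Lambda_{A_n-z}(u)-\tfrac12\log(u+|z|^2)\big|\le\frac{\norm{A_n}}{2\sqrt{un}}=O(u^{-1/2}).
\end{equation}
All derivatives of $\Lambda_{A_n-z}(u)$ in $(z,u)$ are expressed through normalized traces of products of resolvents. They are therefore locally bounded on $\C\times(0,\infty)$, uniformly in $n$. So every subsequence has a further subsequence along which these functions converge, locally uniformly with all derivatives, to some $\Lambda(z,u)$. We work along such a subsequence.

Put $g=2\partial_u\Lambda$. This function is convex in $u$, and
\begin{equation}\label{E:g}
 0<g\le1/u,\qquad\partial_ug\le-g^2,\qquad0\le\Delta_z\Lambda\le-2u\,\partial_ug\le2g .
\end{equation}
These relations pass to the limit from finite $n$. There $g\ge(u+\norm{A_n-z}^2/n)^{-1}$ by Jensen's inequality, and $\Delta_z\Lambda=\frac2n\tr PQ\le\frac2n\tr Q^2$, with $P,Q$ taken for $A_n-z$ at $\eta=\sqrt u$.

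For $\delta\in(0,1)$ let
\[
 \Omega_\delta=\{z:g(z,\delta)>1\},\qquad\Omega=\bigcup_\delta\Omega_\delta,\qquad U_\delta(z)=\max_{u\ge\delta}\big(\Lambda(z,u)-u/2\big).
\]
The sets $\Omega_\delta$ are open and increase as $\delta\downarrow0$. On $\Omega_\delta$ the function $U_\delta$ coincides with $U_0:=\sup_{u>0}(\Lambda-u/2)$. Let $\mu$ be the measure $\Delta U_0/(2\pi)$ on $\Omega$. We claim that $\mu(\Omega)=1$.

The maximizer $u_\delta(z)\le1$ is the root of $g(z,\cdot)=1$ on $\Omega_\delta$, and equals $\delta$ elsewhere. By \eqref{E:g} and the implicit function theorem it is locally Lipschitz. Hence so is $\nabla U_\delta(z)=\nabla_z\Lambda(z,u_\delta(z))$. Also, $U_\delta$ is subharmonic, being a continuous supremum of subharmonic functions. Thus $\mu_\delta=\Delta U_\delta/(2\pi)$ is a nonnegative absolutely continuous measure.

We have $\Lambda(z,1)-1/2\le U_\delta(z)\le\Lambda(z,1)$. By \eqref{E:growth}, $U_\delta(z)=\log(1+|z|)+O(1)$ uniformly in $\delta$. The mean of $U_\delta$ over $|z|=r$ is convex in $\log r$, with slope $\mu_\delta(|z|\le r)$. It follows that the $\mu_\delta$ are probability measures, and that $\mu_\delta(|z|>r)=O(1/\log r)$ uniformly in $\delta$.

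Outside $\Omega_\delta$ the locally Lipschitz maps $\nabla U_\delta$ and $\nabla_z\Lambda(\cdot,\delta)$ agree, so their derivatives agree almost everywhere there. By \eqref{E:g}, the density of the restriction of $\mu_\delta$ to $\C\setminus\Omega_\delta$ is at most
\[
 -\pi^{-1}\delta\,\partial_ug(z,\delta)\,\I{\{z\notin\Omega_\delta\}}\le\pi^{-1}.
\]
This function tends to zero at every $z$ as $\delta\to0$. For $z\in\Omega$ the indicator eventually vanishes. For $z\notin\Omega$ the limit $g(z,0+)$ is finite, and convexity gives $-\delta\,\partial_ug(z,\delta)\le2(g(z,\delta/2)-g(z,\delta))\to0$. By bounded convergence and tightness, $\mu(\Omega_\delta)=\mu_\delta(\Omega_\delta)\to1$. This proves the claim.

For $z\in\Omega_\delta$, the matrix $A_n-z$ is $\sqrt\delta$-bulk when $n$ is large, and $U(A_n-z)\to U_0(z)$. Theorem~\ref{T:lsv} gives
\[
 \frac1n\log|\det(A_n+X_n-z)|\to_\p U_0(z)\qquad(z\in\Omega).
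\]
On each compact set of $z$, the left-hand side is bounded in $L^2(\p\otimes dz)$. Indeed, the integral of $\log^2|z-\lambda|$ over such a set is $O(1+|\lambda|^2)$, and $\sum_j|\lambda_j|^2\le\norm{A_n+X_n}^2$. So the convergence holds in $L^1(\p\otimes dz)$ on compact subsets of $\Omega$. Integrating against $\Delta\psi/(2\pi)$ gives
\[
 \int\psi\,dL_n^{A_n+X_n}\to_\p\int\psi\,d\mu\qquad\text{for all }\psi\in C_c^\infty(\Omega).
\]
Since $\mu(\Omega)=1$, we conclude that $L_n^{A_n+X_n}\Rightarrow_\p\mu$, and hence also $\E L_n^{A_n+X_n}\Rightarrow\mu$.

The measure $\mu$ does not depend on $X_n$, and $(Z_n)\in\cW$. So both distances in the statement tend to zero in probability along our subsequence, and therefore along the whole sequence. If $A_n=0$, then $\Omega$ is the open unit disc and $U_0(z)=(|z|^2-1)/2$ there, so $\mu=\mu_{\rm circ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
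The matrix $X_n/\sqrt n$ is $1$-white, and it is the sum of its restrictions to the blocks $I_r$. Put $S_r=\sum_{(i,j)\in I_r}|x_{ij}|^2$. The blocks are disjoint, so by the Markov and Cauchy--Schwarz inequalities both conditions in \eqref{E:Lind} follow from
\begin{equation}\label{E:last}
 \max_r\E S_r\I{\{S_r>n\rho^2\}}\le\rho^4 .
\end{equation}

In case a) we have $n\rho^2\ge d_n\ell^3$. Hence $S_r>n\rho^2$ forces an entry of the block to exceed $\ell^{3/2}$ in modulus. This has probability $O(n\exp(-c\ell^{3/2}))$. Since $\E S_r^2=O(n^2)$, the Cauchy--Schwarz inequality gives \eqref{E:last}.

In case b) we have $\E S_r^{k/2}=O(d_n^{k/2})$. The left-hand side of \eqref{E:last} is then
\[
 O\big(d_n^{k/2}(n\rho^2)^{1-k/2}\big)=O\big(n^{-\varepsilon k/2}\rho^{2-k}\big)=o(\rho^4).
\]
In both cases $(X_n/\sqrt n)\in\cW$, and Theorem~\ref{T:general} applies.
\end{proof}

\end{document}
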